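# Budgeted Overexposure with Random Criticalities: A Sharp Threshold at Appeal One Half

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the budgeted overexposure problem, a marketer picks at most $k$ seeds to maximize the number of accepting nodes minus the number of rejecting nodes that a cascade reaches. The problem is inapproximable in the worst case, but experiments suggest that greedy seeding works well for appealing products. We locate the exact point at which it becomes approximable. The network is an arbitrary undirected graph, the product appeal $\phi$ is a fixed rational, and the criticality parameters are independent, uniform, and known to the marketer. For $\phi>1/2$, seeding the $k$ largest accepting clusters is a $(2-1/\phi)$-approximation in expectation. Any smaller ratio holds with probability $1-O(e^{-\Omega(k)})$. For $\phi\le1/2$, no polynomial-time algorithm attains any positive ratio with probability $2/3$ unless NP = RP. The positive result rests on a bound for the boundary of the largest percolation clusters, with constants independent of the graph. For the independent cascade and linear threshold models, we obtain a logarithmic approximation in expectation when $\phi>1/2$.

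## KEYWORDS

Social Networks; Overexposure; Influence Maximization; Computational Phase Transitions; Percolation

## 1 INTRODUCTION

A new café hands out a few dozen vouchers. Those who enjoy the visit tell their friends, and sooner or later the word reaches people who leave a bad review. If the café is excellent, we expect that the owner can simply aim for the largest crowd. If it is mediocre, she has to look for pockets of enthusiasts who happen to know few critics. *How good must a product be before its marketer can afford to ignore the critics, and what can be computed when it is not that good?*

Classical *influence maximization (IM)* [6] assigns no cost to reaching critics. Abebe, Adamic, and Kleinberg (**AAK**) [1] introduced a model that does. They solved its unbudgeted version by network flow and showed that, with a budget, even deciding whether a positive payoff is possible is NP-complete.

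Irfan, Hancock, and Friel [5] took up the budgeted version. They gave polynomial-time algorithms for special network structures, and integer programs and heuristics for general networks. In experiments with uniformly random criticalities, their simplest heuristic, *strawman greedy*, did badly at appeal $0.25$ and well at appeal $0.75$. They concluded that weaker products call for smarter algorithms, and they proposed extending the model to independent cascades (IC) and linear thresholds (LT). To our knowledge, no approximation guarantee for general networks was known at any appeal in $(0,1)$.

With random criticalities, the accepting nodes form a site percolation. It is classical that the cluster of a *fixed* node, when large, has a boundary about $(1-\phi)/\phi$ times its size; see Aizenman, Kesten, and Newman [2] and Grimmett [4]. We borrow two standard tools from that literature: changing the states of a few nodes, and exploring a cluster one node at a time. Our task differs because the clusters are *selected after the randomness is seen*.

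Reichman and Shinkar [9] showed that several NP-hard problems stay hard after percolation, often by replacing each vertex with a large cloud. Our reduction starts from that idea. Bei and Wu [3] recently bounded the gain from optimizing after a random restriction. Their bounds are additive and concern objectives of fixed degree, whereas a cascade can depend on arbitrarily long paths.

**Our Contributions.** We prove that on arbitrary networks with independent uniform criticalities, approximability has a sharp threshold at $\phi=1/2$.

1. For $\phi>1/2$, strawman greedy has ratio $2-1/\phi$ in expectation. This ratio is tight for that algorithm, and it holds even against an optimum that pays nothing for rejections. Up to an arbitrarily small loss, it also holds with failure probability exponentially small in $k$.
2. For rational $\phi<1/2$, it is NP-hard under randomized reductions to distinguish an optimal payoff of $0$ from one of at least $n^{1-\varepsilon}$. At $\phi=1/2$, no positive ratio is attainable in polynomial time with probability $2/3$ unless NP = RP.
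3. For IC and LT with $\phi>1/2$, any IM guarantee transfers to overexposure with high probability, up to an arbitrarily small loss in the ratio and an additive $O(k\ln(en/k))$. This yields a logarithmic approximation in expectation.

## 2 MODELING OVEREXPOSURE

Let $G=(V,E)$ be an undirected network with $n$ nodes, and let $1\le k\le n$ be the budget. Each node $v$ has a *criticality parameter* $\theta_v$, and the product has an *appeal* $\phi\in(0,1)$. The nodes in $W=\{v:\theta_v\le\phi\}$ are *accepting*, and the others are *rejecting*. Seeds are exposed to the product, and every exposed accepting node exposes its neighbors.

For a seed set $S\subseteq W$, let $A(S)$ and $B(S)$ be the exposed accepting and rejecting nodes. The *payoff* is $\pi(S)=|A(S)|-|B(S)|$. Define
$$\mathrm{OPT}=\max_{|S|\le k}\pi(S),\qquad \mathrm{IM}=\max_{|S|\le k}|A(S)|.$$
The empty seed set is allowed, so $0\le\mathrm{OPT}\le\mathrm{IM}$.

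An adversary chooses $G$ and $k$. The $\theta_v$ are then drawn independently and uniformly from $[0,1]$, and the algorithm sees them before choosing $S$. The algorithm has *ratio $\rho$ in expectation* if $\mathbb E\,\pi(S)\ge\rho\,\mathbb E\,\mathrm{OPT}$ for all $G,k$. It has *ratio $\rho$ with probability $c$* if $\Pr[\pi(S)\ge\rho\,\mathrm{OPT}]\ge c$ for all $G,k$. We treat $\phi$ as a constant and write $p=\phi$ and $q=1-\phi$.

A *cluster* is a component of $G[W]$. Order the subsets of $V$ by size, breaking ties lexicographically, and denote this order by $\prec$. The *top clusters* are the $k$ largest clusters in this order, or all clusters if there are fewer than $k$. *Strawman greedy* [5] seeds one node in each top cluster. Let $A_W$ be the union of the top clusters and $B_W$ the set of its rejecting neighbors. The algorithm earns $|A_W|-|B_W|$, and $|A_W|=\mathrm{IM}$.

**Example.** Let $k=1$ and $\phi>1/2$. Take one clique of size $M$ and $\lceil M\phi^{-M}\rceil$ further disjoint cliques of size $\lfloor(\phi-\varepsilon)M\rfloor$. With probability tending to $1$ as $M\to\infty$, strawman greedy seeds the large clique and earns $(2\phi-1+o(1))M$, while some small clique is entirely accepting. Hence its ratio is at most $2-1/\phi$.

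**Modeling Justification.** Uniform criticalities are the setting of the experiments in [5]. We leave the network arbitrary so that the guarantees do not depend on any model of how social ties form.

**Hardness Insight.** Whether a fixed seed set exposes $v$ is independent of $\theta_v$, so each exposure is worth $2\phi-1$ on average. This suggests a threshold at $1/2$, but it proves neither direction. A marketer who sees $W$ selects atypical clusters. A union bound over her choices costs order $k\ln(en/k)$, which may exceed the size of the entire cascade.

## 3 ALGORITHMS AND HARDNESS RESULTS

Our main theorem follows from Corollaries 3.5 and 3.7 below.

**Theorem 3.1.** *Fix a rational $\phi\in(0,1)$ and assume NP $\ne$ RP. A randomized polynomial-time algorithm that has some ratio $\rho(n)>0$ with probability $2/3$ exists if and only if $\phi>1/2$. In that case, every constant ratio below $2-1/\phi$ is attainable.*

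Sections 3.1 and 3.2 do not need independence. They use only the following assumption, which says that each node accepts with probability at least $p$ given the states of all the others.

**Assumption 3.1.** *For all $X\subseteq V$ and $v\notin X$, we have $\Pr[W=X\cup\{v\}]\ge(p/q)\Pr[W=X]$.*

### 3.1 High Appeal: Approximation in Expectation

**Theorem 3.2.** *Under Assumption 3.1, $\mathbb E|B_W|\le(q/p)\,\mathbb E|A_W|$. Hence, for $p>1/2$, strawman greedy has expected payoff at least $(2-1/p)\,\mathbb E\,\mathrm{IM}\ge(2-1/p)\,\mathbb E\,\mathrm{OPT}$.*

The proof uses the following property.

**Property 3.1.** *If $v\in B_X$, then $v\in A_{X\cup\{v\}}$.*

*Proof.* The cluster $K$ of $v$ in $X\cup\{v\}$ strictly contains a top cluster $D$ of $X$. Every other cluster of $X\cup\{v\}$ is a cluster of $X$. Those above $K$ in the order are also above $D$, so there are fewer than $k$ of them. □

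*Proof. (Thm 3.2)* For every node $v$,
$$\Pr[v\in B_W]\le\frac qp\sum_{X:\,v\in B_X}\Pr[W=X\cup\{v\}]\le\frac qp\Pr[v\in A_W].$$
Sum over $v$ and use $1-q/p=2-1/p$. □

**Directed Networks.** In a directed network, run the usual greedy algorithm for $|A(S)|$, breaking ties by a fixed order on $V$. It achieves $|A(S)|\ge(1-1/e)\mathrm{IM}$ [8], and its output also satisfies Property 3.1.

To see this, suppose that the run on $X\cup\{v\}$ never exposes $v$. By induction, the run on $X$ makes the same choices: the next chosen seed has the same gain in both runs, and no candidate gains more under $X$. So the run on $X$ does not expose $v$ either. The proof above now gives ratio $(1-1/e)(2-1/p)$ in expectation for $p>1/2$.

### 3.2 High Appeal: Approximation with High Probability

An expectation can be dominated by rare large cascades. We next show that the boundary bound holds for nearly every large outcome.

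**Theorem 3.3.** *For every $p\in(0,1)$ and $\delta>0$, there are $c,C>0$ such that, for all $G$, $k$, and $t\ge1$, Assumption 3.1 implies*
$$\Pr\Big[|A_W|\ge t\ \text{ and }\ |B_W|\ge(1+\delta)\tfrac qp|A_W|\Big]\le Ce^{-ct}.$$

We will turn $j$ boundary nodes into accepting nodes at once. This may merge many clusters and enlarge the top clusters enormously. Nevertheless, the number of ways to undo the change can be bounded in terms of their *original* size.

Fix integers $a\ge1$ and $j\ge0$. Call $J\subseteq X$ a *mark* of $X$ if
$$|J|=j,\qquad |A_{X\setminus J}|=a,\qquad J\subseteq B_{X\setminus J}.$$

**Lemma 3.4.** *The number of marks of any $X\subseteq V$ is at most each of*
$$\text{(i)}\ \ \binom{a+j}{j}\sum_{i\le k}\binom{a+j}{i},\qquad\qquad\text{(ii)}\ \ \binom{a+j+j\lfloor a/k\rfloor}{j}.$$

*Proof.* For both bounds we reconstruct $J$ from $X$ by a deterministic sequence of queries of the form "is $v\in J$?". No node is queried twice.

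*(i)* For a mark $J$, let $D(J)$ be the $\prec$-smallest top cluster of $X\setminus J$. Choose a mark $J_0$ that minimizes $D(J_0)$. Put $U=A_{X\setminus J_0}\cup J_0$, so $|U|=a+j$.

We claim that for every mark $J$, every top cluster $K$ of $X\setminus J$ meets $U$. Otherwise, $K$ is a connected subset of $X\setminus J_0$ that avoids the top clusters of $X\setminus J_0$. It then lies in a non-top cluster $K'$ of $X\setminus J_0$, so
$$D(J)\preceq K\preceq K'\prec D(J_0).$$
This contradicts the choice of $J_0$.

To describe $J$, name one node of $U$ in each top cluster of $X\setminus J$. There are at most $\sum_{i\le k}\binom{a+j}{i}$ possibilities. Search $G[X]$ from these nodes, querying every node encountered and continuing only from nodes outside $J$. The search queries exactly the $a+j$ nodes of $A_{X\setminus J}\cup J$. The positions of the $j$ positive answers determine $J$.

*(ii)* We proceed in rounds. Let $F$ be the set of members of $J$ found so far. While $|F|<j$, take the $\prec$-largest component $K$ of $G[X\setminus F]$ that has an unqueried node, and query its first unqueried node $x$. If $x\in J$, the round ends. Otherwise, explore the entire cluster of $x$ in $X\setminus J$, querying its nodes and their neighbors in $X$.

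At most $j$ rounds enlarge $F$. Consider any other round. The explored cluster has all of its outside neighbors in $X$ already in $F$, so it equals $K$. Some $v\in J\setminus F$ remains unqueried, and $v$ is adjacent to a top cluster $D$ of $X\setminus J$. The set $D\cup\{v\}$ lies in a component $K'$ of $G[X\setminus F]$ that was eligible in this round. Thus $D\prec K'\preceq K$, and $K$ is a top cluster of $X\setminus J$.

Therefore, at most $j$ non-top clusters are explored. If a non-top cluster exists, there are $k$ top clusters at least as large, so its size is at most $\lfloor a/k\rfloor$. The procedure thus receives at most $a+j\lfloor a/k\rfloor$ negative answers and exactly $j$ positive ones. The positions of the positive answers determine $J$. □

*Proof. (Thm 3.3)* Let $b=\lceil(1+\delta)qa/p\rceil$, and let $\mathcal E_a$ be the event that $|A_W|=a$ and $|B_W|\ge b$. Let $M(a,j)$ be the maximum number of marks of a set.

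Each outcome $W$ in $\mathcal E_a$ has at least $\binom bj$ subsets $J\subseteq B_W$ of size $j$. For each of them, the outcome $W\cup J$ is at least $(p/q)^j$ times as likely as $W$, and $J$ is one of its marks. Summing over the pairs $(W,J)$ gives
$$\binom bj(p/q)^j\Pr[\mathcal E_a]\le M(a,j).\tag{1}$$

Choose $\eta\in(0,1)$ so small that $1+\delta-\eta p/q\ge e^{\eta}(1+2\eta)$. For integers $j\le\eta a$ and $L\le(1+2\eta)a$, we then have
$$\frac{\binom Lj}{\binom bj(p/q)^j}\le\left(\frac{qL}{p(b-j)}\right)^j\le e^{-\eta j}.\tag{2}$$
Next, choose $\gamma\in(0,1)$ with $\gamma\ln(2e/\gamma)\le\eta^2/4$.

If $k\le\gamma a$, take $j=\lfloor\eta a\rfloor$ and use Lemma 3.4(i). Since $a+j\le2a$, the sum in that bound is at most $(2e/\gamma)^{\gamma a}\le e^{\eta^2a/4}$. By (1) and (2), $\Pr[\mathcal E_a]\le e^{1-3\eta^2a/4}$.

If $k>\gamma a$, take $j=\lfloor\eta\gamma a\rfloor$ and use Lemma 3.4(ii). Now $a+j+j\lfloor a/k\rfloor\le(1+2\eta)a$, so $\Pr[\mathcal E_a]\le e^{1-\eta^2\gamma a}$.

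Summing over $a\ge t$ completes the proof. □

**Corollary 3.5.** *Fix $p>1/2$ and $\varepsilon>0$. Under Assumption 3.1, strawman greedy has ratio $2-1/p-\varepsilon$ with probability $1-O(e^{-\Omega(k)})$. Moreover, for every fixed $\zeta>0$, a deterministic polynomial-time algorithm has this ratio with probability $1-\zeta$ for all budgets.*

*Proof.* Take $\delta=\varepsilon$ in Theorem 3.3. For the first claim, note that $\mathrm{IM}\ge\min(k,|W|)$ and that $|W|$ stochastically dominates $\mathrm{Bin}(n,p)$. So $\mathrm{IM}\ge pk/2$ except with probability $e^{-pk/8}$, and we apply the theorem with $t=\lceil pk/2\rceil$.

For the second claim, choose a constant $t$ with $Ce^{-ct}\le\zeta$. If $\mathrm{IM}\ge t$, run strawman greedy. Otherwise, every feasible solution seeds fewer than $t$ clusters, and enumeration finds an optimal one in time $n^{t+O(1)}$. □

### 3.3 Low Appeal: Hardness

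We return to independent criticalities. A probability is *negligible* if it is $n^{-\omega(1)}$.

**Theorem 3.6.** *Fix a rational $\phi\in(0,1/2]$. There is a randomized polynomial-time reduction from Clique that outputs $(G,k)$ and an efficiently checkable event $\mathcal Q$ about $W$. Except with negligible probability over the reduction and the criticalities:*

- *on yes-instances, $\mathrm{OPT}>0$;*
- *on no-instances, $\mathrm{OPT}=0$ whenever $\mathcal Q$ holds.*

*If $\phi=1/2$, then $\Pr[\mathcal Q]=1/2-o(1)$. If $\phi<1/2$, then $\mathcal Q$ fails with negligible probability, and for any fixed $\varepsilon>0$ we can arrange $\mathrm{OPT}\ge n^{1-\varepsilon}$ in the first item.*

The reduction cannot choose which nodes reject. Instead, it supplies many candidate seeds and makes all but the intended kind unprofitable.

**Construction.** Let $\Gamma$ be a graph on $N$ vertices in which we seek a $\kappa$-clique. We may assume that $4\le\kappa\le N$ and that $N$ is large. For an integer constant $s\ge10$, set
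$$m=N^s,\quad k=\binom\kappa2m,\quad \eta=\frac1{10N^2},\quad \xi=\frac\eta4,\quad h=\frac{(1-\eta)k}{\kappa},\quad r=\lceil4000\ln N\rceil.$$
The network has three kinds of nodes.

1. For each vertex $i$ of $\Gamma$, there is a set $H_i$ of $\lceil h/q\rceil$ *hubs*.
2. For each edge $ij$ of $\Gamma$, there is a set $U_{ij}$ of $\lceil m/(pq^{2r})\rceil$ *units*. Each unit makes $r$ independent uniform choices from $H_i$ and $r$ from $H_j$, with replacement. It is adjacent to exactly the chosen hubs.
3. There is a set $Q$ of *sink* nodes. The sink nodes and all the hubs together form a clique.

Let $n_0$ be the number of hubs and units. Since $q\ge1/2$, we have $n_0\le mN^{O(1)}$, with an exponent independent of $s$. Take $|Q|=\lceil2n_0/(q-p)\rceil$ if $p<1/2$, and $|Q|=n_0^3$ if $p=1/2$.

Let $\mathcal Q$ be the event that the rejecting nodes of $Q$ outnumber its accepting nodes by more than $n_0$. Its probability is as claimed, by Hoeffding's inequality for $p<1/2$ and the central limit theorem for $p=1/2$.

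A *survivor* is an accepting unit whose neighbors all reject. Seeding any other accepting node exposes all of $Q$. So when $\mathcal Q$ holds, a seed set with positive payoff contains only survivors.

Let $R_i$ be the set of rejecting hubs in $H_i$, and put $\gamma=10^{-3}$.

**Property 3.2.** *Except with negligible probability, the following hold for all vertices $i$.*

*(a) $|R_i|=(1\pm\xi)h$, and each $U_{ij}$ has $(1\pm\xi)m$ survivors.*

*(b) If $Y\subseteq R_i$ and $|Y|\le(1-\gamma)|R_i|$, then at most $|Y|$ survivors in $\bigcup_jU_{ij}$ have all their choices from $H_i$ in $Y$.*

*(c) Let $D$ be a set of neighbors of $i$ such that $\bigcup_{j\in D}U_{ij}$ has at least $|R_i|/2$ survivors. Then every $Z\subseteq R_i$ with $|Z|\le\gamma|R_i|$ is adjacent to at least $6(|Z|-|R_i|/N^3)$ of these survivors.*

*Proof.* *(a)* By the Chernoff bound, $|R_i|=(1\pm N^{-4})h$ for all $i$, except with negligible probability. Given such hub states, the units survive independently with probability $pq^{2r}(1\pm O(r/N^4))$. A second Chernoff bound gives (a).

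Now condition on the node states and the set of survivors, and assume (a). The choices that the survivors make from $H_i$ are independent and uniform in $R_i$. Write $R=|R_i|$, so that $m\le R\le Nm$.

*(b)* There are at most $2NR$ survivors in $\bigcup_jU_{ij}$. Let $y=\alpha R\ge1$ with $\alpha\le1-\gamma$. The probability that some set of size $y$ violates (b) is at most
$$\binom Ry\binom{2NR}{y}\alpha^{ry}\le\big(2e^2N\alpha^{r-2}\big)^y\le\alpha^{ry/2}.$$
The last step uses $(1-\gamma)^{r/2-2}=O(N^{-2})$. The bound is at most $R^{-r/4}$ for $y\le\sqrt R$, and at most $e^{-\gamma r\sqrt R/2}$ otherwise. Its sum over $i$ and $y$ is negligible.

*(c)* Let $z=|Z|=\beta R$. We may assume $N^{-3}\le\beta\le\gamma$. Put $\lambda=\min(rz,R)$. Each of the survivors is adjacent to $Z$ independently with probability $1-(1-\beta)^r\ge\lambda/(2R)$. The expected number adjacent to $Z$ is thus at least $\lambda/4\ge12z$. By the Chernoff bound, the number is below $6z$ with probability at most $e^{-\lambda/32}$.

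There are at most $e^{z\ln(e/\beta)}$ sets of size $z$. This is at most $e^{\lambda/64}$, because $\ln(e/\beta)\le1+3\ln N\le r/64$ and $\beta\ln(e/\beta)\le\gamma\ln(e/\gamma)\le1/64$. A union bound over $i$, $D$, and $z$ leaves a failure probability of at most $N2^N\cdot Nm\cdot e^{-m/(64N^3)}$, which is negligible. □

*Proof. (Thm 3.6)* Assume that Property 3.2 holds.

*Yes-instances.* Seed the survivors on the edges of a $\kappa$-clique, keeping only $k$ of them if there are more. The payoff is at least
$$(1-\xi)k-\kappa(1+\xi)h\ge\eta k/2\ge m/(4N^2).$$
If $\phi<1/2$, then $n\le mN^{O(1)}$, so this is at least $n^{1-\varepsilon}$ for a large enough constant $s$.

*No-instances.* For a set $Y$ of rejecting hubs, let $u(Y)$ count the survivors whose neighbors all lie in $Y$. Suppose that $\mathcal Q$ holds and that some feasible $S$ has positive payoff. Then $u(B(S))\ge|S|>|B(S)|$. Choose an inclusion-minimal $Y\subseteq B(S)$ with $u(Y)>|Y|$. Its size $y$ satisfies $0<y<k$.

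Let $Y_i=Y\cap R_i$ and $I=\{i:Y_i\ne\emptyset\}$. Fix $i\in I$. By minimality, $u(Y)-u(Y\setminus Y_i)>|Y_i|$. The survivors counted by this difference lie in sets $U_{ij}$ with $j\in I$, and all their choices from $H_i$ lie in $Y_i$. By (b), $|Y_i|>(1-\gamma)|R_i|$. In particular, these sets $U_{ij}$ contain at least $|R_i|/2$ survivors. So (c) applies to $Z_i=R_i\setminus Y_i$, with $D$ the set of neighbors of $i$ in $I$.

Let $\widehat Y=\bigcup_{i\in I}R_i$ and $z=|\widehat Y|-y$. Then $z\le y$. Each survivor is adjacent to at most two of the sets $Z_i$, so (c) gives
$$u(Y)\le u(\widehat Y)-3z+3|\widehat Y|/N^3\le u(\widehat Y)-3z+6y/N^3.\tag{3}$$

Since $\Gamma$ has no $\kappa$-clique, Turán's theorem [10] shows that $I$ spans at most $\frac{\kappa-2}{\kappa-1}\cdot\frac{|I|^2}{2}$ edges. By (a), $|I|\le|\widehat Y|/((1-\xi)h)$, and each edge has at most $(1+\xi)m$ survivors. Substituting the values of $h$ and $k$,
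$$u(\widehat Y)\le\frac{1+\xi}{(1-\xi)^2(1-\eta)^2}\cdot\frac{\kappa(\kappa-2)}{(\kappa-1)^2}\cdot\frac{|\widehat Y|^2}{k}\le\frac{1-10\eta}{1-3\eta}\cdot\frac{(y+z)^2}{y}\le(1-7\eta)y+3z.$$
Here we used $y<k$ and $z\le y$. Together with (3), this gives $u(Y)\le(1-7\eta+6/N^3)y\le y$, a contradiction. □

**Corollary 3.7.** *Fix a rational $\phi\in(0,1/2]$ and assume NP $\ne$ RP. No randomized polynomial-time algorithm has a positive ratio with probability $2/3$. If $\phi<1/2$, then for no constant $d$ does such an algorithm have a positive ratio with probability $n^{-d}$, or ratio $n^{-d}$ in expectation.*

*Proof.* Run the reduction, sample $W$, and run the algorithm. Accept if $\mathcal Q$ holds and the payoff is positive. No-instances are accepted with negligible probability.

Under the first guarantee, yes-instances are accepted with probability at least $1/6-o(1)$. Under either of the other two, they are accepted with probability $\Omega(n^{-d-1})$, since payoffs are at most $n$. Repetition puts Clique in BPP, and NP $\subseteq$ BPP implies NP = RP [7]. □

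## 4 INDEPENDENT CASCADE AND LINEAR THRESHOLD MODELS

Both IC and LT can be described by a random directed graph of *live edges* [6]. We allow any distribution on this graph that is independent of the criticalities. Exposed accepting nodes pass the product along live edges only. The marketer knows $W$ but not the live edges.

Let $\sigma(S)$ and $\tau(S)$ be the expectations of $|A(S)|$ and $|B(S)|$ over the live edges. In this section, $\pi=\sigma-\tau$ and $\mathrm{IM}=\max_{|S|\le k}\sigma(S)$. Write $\Lambda=k\ln(en/k)$.

**Theorem 4.1.** *For $\phi\in(0,1)$ and $\delta>0$, there is a constant $C$ such that the following holds in every live-edge model. With probability at least $1-1/n$, all feasible $S$ satisfy*
$$|\pi(S)-(2-1/\phi)\sigma(S)|\le\delta\sigma(S)+C\Lambda.$$

*Proof.* We use the standard exploration martingale. Fix $S\subseteq V$, counting rejecting seeds in $B(S)$. Let $x,y$ satisfy $pe^x+qe^y=1$. For fixed live edges, reveal the states of exposed nodes one at a time. Each step multiplies $e^{x|A|+y|B|}$ by a factor of conditional mean $1$, so its final value has mean $1$. Jensen's inequality over the live edges gives $\mathbb E\,e^{x\sigma(S)+y\tau(S)}\le1$.

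There are at most $e^\Lambda$ sets of size at most $k$. By Markov's inequality, all of them satisfy $x\sigma(S)+y\tau(S)\le2\Lambda$, except with probability $e^{-\Lambda}\le1/(en)$. As $y\to0$, we have $-x/y\to q/p$. Using one small positive and one small negative value of $y$ gives $|\tau(S)-(q/p)\sigma(S)|\le\delta\sigma(S)+C\Lambda$, which is the claim. □

**Corollary 4.2.** *(a) If $\phi<1/2$, then $\mathrm{OPT}=O(\Lambda)$ with probability at least $1-1/n$.*

*(b) Fix $\phi>1/2$ and $\varepsilon>0$. With probability at least $1-1/n$, every feasible $S$ with $\sigma(S)\ge\rho\,\mathrm{IM}$, where $\rho\in[0,1]$, has $\pi(S)\ge(\rho-\varepsilon)\mathrm{OPT}-O(\Lambda)$.*

*(c) For IC and LT with $\phi>1/2$, a randomized polynomial-time algorithm has ratio $\Omega(1/\ln(en/k))$ in expectation.*

*Proof.* Put $g=2-1/\phi$. For (a), take $\delta=-g$. For (b), combine $\mathrm{OPT}\le(g+\delta)\mathrm{IM}+C\Lambda$ with $\pi(S)\ge(g-\delta)\rho\,\mathrm{IM}-C\Lambda$, for small $\delta$.

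For (c), the greedy algorithm of [6], run on $G[W]$, finds $S_1$ with $\sigma(S_1)\ge\mathrm{IM}/2$ with probability at least $1/2$. Theorem 4.1 with $\delta=g/2$, together with $\mathrm{IM}\le n$, gives
$$\mathbb E\max(\pi(S_1),0)\ge(g/8)\,\mathbb E\,\mathrm{IM}-O(\Lambda).$$
Next, fix a set $T$ of $k$ nodes in advance, and let $S_2=T\cap W$. Whether $T$ exposes a node is independent of that node's state, so
$$\mathbb E\,\pi(S_2)\ge\mathbb E\,\pi(T)\ge(2\phi-1)k.$$

Estimate both payoffs by sampling, each with expected error at most $(2\phi-1)/10$. Output the apparent best of $S_1$, $S_2$, and $\emptyset$. The expected payoff is at least $4/5$ of the larger of the two displayed bounds. The first bound is $\Omega(\mathbb E\,\mathrm{IM})$ when $\mathbb E\,\mathrm{IM}$ exceeds a large constant times $\Lambda$. Otherwise, the second is $\Omega(\mathbb E\,\mathrm{IM}/\ln(en/k))$. □

The AAK model is IC with all edge probabilities equal to $1$, so Corollary 3.7 also applies to IC. Moreover, taking $\rho=1$ in (b) shows that for $\phi>1/2$, strawman greedy is nearly optimal in the AAK model, with high probability, whenever $\mathrm{OPT}\gg\Lambda$.

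## 5 CONCLUSION

With random criticalities, the contrast between strong and weak products observed in [5] becomes a sharp computational threshold. Above appeal $1/2$, a marketer who ignores the critics earns a constant fraction of the optimum in expectation, on every network. At or below $1/2$, there are networks on which finding any profitable campaign is intractable unless NP = RP.

Several questions remain. We do not know the best polynomial-time ratio above the threshold, or what is attainable in expectation at exactly $1/2$. For IC and LT, we leave open whether the logarithmic factor can be replaced by a constant. Our reduction does not establish hardness for LT.

## REFERENCES

[1] R. Abebe, L. A. Adamic, and J. Kleinberg. 2018. Mitigating Overexposure in Viral Marketing. In *AAAI*. arXiv:1709.04123.

[2] M. Aizenman, H. Kesten, and C. M. Newman. 1987. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics* 111, 505–531.

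[3] X. Bei and W. Wu. 2026. The Optimizer's Windfall: Bounding Hindsight Gain under Random Restrictions. arXiv:2611.03468.

[4] G. Grimmett. 1999. *Percolation* (2nd ed.). Springer.

[5] M. T. Irfan, K. Hancock, and L. M. Friel. 2022. Cascades and Overexposure in Social Networks: The Budgeted Case. In *AAMAS*.

[6] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*, 137–146.

[7] K.-I Ko. 1982. Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters* 14, 39–43.

[8] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14, 265–294.

[9] D. Reichman and I. Shinkar. 2015. On Percolation and NP-Hardness. arXiv:1508.02071. Later version with H. Bennett in *Random Structures & Algorithms*, 2019.

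[10] P. Turán. 1941. On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok* 48, 436–452.
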